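# The total variation distance between estimated and true factor loadings for dependent functional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a fully observed functional time series has known mean, and that its Karhunen-Loève coefficients, or factor loadings, form independent stationary sequences. We ask whether any statistic can tell the $n$ loadings on the $s^{th}$ sample eigenfunction from the $n$ loadings on the true one. For a fixed simple eigenvalue, under mixing and moment conditions, we show that the total variation distance between the two laws tends to zero if the $s^{th}$ loadings form a Markov chain with smooth positive densities. Every limit theorem in probability or in distribution for a function of that sequence then holds for its estimate. Under uniform smoothness and logarithmic Sobolev conditions, we bound the distance for every $s$ and $n$. If, in addition, the eigenvalues follow a power law and the loadings are uniformly non-Gaussian, the distance has exact order $s^2/\sqrt n$ for $s$ between a constant and $n^{1/4}$. It tends to one when $s/n^{1/4}\to\infty$ and $s\log s=o(\sqrt n)$, a range in which it still vanishes for i.i.d. Gaussian curves.

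*Keywords:* functional data analysis, Karhunen-Loève expansion, Markov chain, oracle property, total variation.

*AMS subject classifications:* primary: 62H25, 62G20; secondary: 62M05

## 1. Introduction

Many methods for functional data have two stages. The curves are projected on estimated eigenfunctions, and the resulting factor loadings, also called scores, are passed to a procedure designed for scalar data. Battey and Sancetta (2013) model the true loadings as independent Markov chains and apply a nearest neighbour estimator to each estimated sequence separately. Their analysis treats projections on directions near an eigenfunction as Markov chains too.

This is not exactly so, since a sum of independent Markov chains need not be Markov. Moreover, the estimated direction depends on the whole sample, so each estimated loading depends on the future as well as the past. Their approach nevertheless suggests a question. Does the estimated sequence coincide, with high probability, with a Markov chain that has the true transition law? Equivalently, are the laws of the estimated and true sequences close in total variation on $\mathbb R^n$?

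Earlier work on the first stage is of two kinds. Perturbation theory controls the sample eigenfunctions in norm (e.g. Hall and Hosseini-Nasab, 2006; Hörmann and Kokoszka, 2010), and Jirak and Wahl (2023) give sharp results for components of increasing index. Other work shows that a particular second stage is insensitive to the first. Müller and Yao (2008) treat additive regression. Delaigle and Hall (2010, Theorem 3.1) treat kernel estimators of the density of a loading, for i.i.d. curves with all moments, a smooth kernel and a bandwidth above $n^{-1/3}$. Battey and Sancetta (2013, Theorem 1) require the neighbourhood radius to dominate the eigenfunction error. These results do not answer our question. Even for a fixed component, the Euclidean distance between the estimated and true sequences does not tend to zero, and in Section 5 we give an example with root-$n$ consistent eigenfunctions in which the two laws are asymptotically singular.

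We give an answer for fully observed curves with known mean and independent loading sequences. For a fixed Markov component with a simple eigenvalue, the distance vanishes under mixing, moment and smoothness conditions. This covers all second stage procedures based on that component at once. Under stronger smoothness and tail conditions, we obtain a bound for every component with a simple eigenvalue. For power law eigenvalues and uniformly non-Gaussian loadings the bound is sharp, with a transition at $s\asymp n^{1/4}$. We are not aware of earlier total variation results for estimated loadings.

Section 2 sets out the model and Section 3 states the results. They rest on an exact formula for the density of the estimated loadings, given in Section 4. The conditions and the limits of the results are discussed in Section 5, and Section 6 contains the proofs.

## 2. Background

Let $(Y_i)$ be a mean zero stationary sequence in a real separable Hilbert space $\mathcal H$, with $\mathbb E|Y_i|^2<\infty$ and Karhunen-Loève expansion

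$$Y_i=\sum_k Z_{i,k}\varphi_k,\qquad Z_{i,k}=\sqrt{\lambda_k}\,\xi_{i,k}.$$

The positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ may be finite or infinite in number, but there are at least two. Each $\xi_{i,k}$ has mean zero and variance one. Write $\xi_k:=(\xi_{i,k})_{i=1}^n$ and $Z_k:=(Z_{i,k})_{i=1}^n$.

Let $\widehat\varphi_s$ be a unit eigenfunction for the $s^{th}$ largest eigenvalue of $C_n:=n^{-1}\sum_{i\le n}Y_i\otimes Y_i$. It is chosen as a measurable function of $C_n$, with the usual convention $\langle\widehat\varphi_s,\varphi_s\rangle\ge0$. The estimated loadings are $\widehat Z_s:=(\langle Y_i,\widehat\varphi_s\rangle)_{i=1}^n$, and our object is

$$\Delta_n(s):=\sup_{A}\left|\Pr(\widehat Z_s\in A)-\Pr(Z_s\in A)\right|,$$

where $A$ ranges over the Borel subsets of $\mathbb R^n$. When $\lambda_s$ is simple, the spectrum enters through

$$r_k:=\frac{\lambda_k}{\lambda_s-\lambda_k},\qquad R_1:=1+\sum_{k\ne s}|r_k|,\qquad R_2:=\sum_{k\ne s}r_k^2 .$$

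Up to constants, $R_1$ is the relative rank of Jirak and Wahl (2023).

We write $|\cdot|$ for Euclidean and Hilbert norms and $|x|_4:=(\sum_i x_i^4)^{1/4}$. The operator, Hilbert-Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_{HS}$ and $\|\cdot\|_1$. From now on, sums and products over components omit $s$. The symbol $\lesssim$ denotes inequality up to a constant, and $\asymp$ denotes inequality in both directions.

## 3. Comparison of estimated and true loadings

**Condition 1.** *The sequences $(\xi_{i,k})_i$, $k\ge1$, are strictly stationary and mutually independent. The eigenvalue $\lambda_s$ is simple.*

We first keep $s$ fixed.

**Condition 2.** *(i) There is a $\nu>2$ such that, for every $k$, $\mathbb E|\xi_{1,k}|^\nu<\infty$ and the strong mixing coefficients of $(\xi_{i,k})_i$ satisfy $\sum_i\alpha_k(i)^{1-2/\nu}<\infty$. (ii) The sequence $(\xi_{i,s})_i$ is a Markov chain. The densities $f_1$ of $\xi_{1,s}$ and $f_2$ of $(\xi_{1,s},\xi_{2,s})$ are positive and twice continuously differentiable. For some $\epsilon_0>0$ and $f=f_1,f_2$,*

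$$\int\Big(|\nabla\log f(z)|^2+\sup_{|z'-z|\le\epsilon_0}\|\nabla^2\log f(z')\|\Big)f(z)\,dz<\infty .$$

**Theorem 1.** *Under Conditions 1 and 2, $\Delta_n(s)\to0$ as $n\to\infty$.*

To let $s$ grow with $n$, we need a condition that is uniform over components.

**Condition 3.** *There is a $K\ge1$ such that, for all $k$ and $n$, the vector $\xi_k$ has a density $p_k=e^{-H_k}$ with $H_k\in C^2(\mathbb R^n)$, and the following hold. (i) For smooth $F$ with $\mathbb EF(\xi_k)^2=1$,*

$$\mathbb E\left[F(\xi_k)^2\log F(\xi_k)^2\right]\le K\,\mathbb E|\nabla F(\xi_k)|^2 .$$

*(ii) For all $x,h\in\mathbb R^n$, $\|\nabla^2H_k(x)\|\le K$ and*

$$|\nabla H_k(x+h)-\nabla H_k(x)-\nabla^2H_k(x)h|\le K|h|_4^2 .$$

**Theorem 2.** *Under Conditions 1 and 3, there is a $C$ depending only on $K$ such that, for every $n$,*

$$\Delta_n(s)\le C\,\frac{R_1+R_2}{\sqrt n}.$$

The term $R_2$ cannot be removed for non-Gaussian loadings.

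**Condition 4.** *The Kolmogorov distance between the law of $\xi_{1,s}$ and the standard normal law is at least $1/K$.*

**Theorem 3.** *Suppose Conditions 1, 3 and 4 hold, with the same $K$ for every $s$ considered.*

*(i) There are $c_0,C>0$ depending only on $K$ such that, whenever $R_1\le\sqrt n$,*

$$\Delta_n(s)\ge c_0\min\Big\{1,\frac{R_2}{\sqrt n}\Big\}-C\frac{R_1}{\sqrt n}\Big(1+\frac{R_2}{\sqrt n}\Big).$$

*(ii) Let $s=s(n)$ satisfy $R_1=o(\sqrt n)$. Then $\Delta_n(s)\to0$ if and only if $R_2=o(\sqrt n)$. If $R_2/\sqrt n\to\infty$, then $\Delta_n(s)\to1$.*

Independent Gaussian curves behave differently.

**Theorem 4.** *If the $Y_i$ are i.i.d. Gaussian and $\lambda_s$ is simple, then $\Delta_n(s)\le CR_1/\sqrt n$ for an absolute constant $C$.*

**Corollary 1.** *Let $\lambda_k=k^{-\gamma}$, $k\ge1$, with $\gamma>1$, and suppose Conditions 1 and 3 hold. The constants below depend only on $K$ and $\gamma$.*

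*(i) For all $s$ and $n$, $\Delta_n(s)\lesssim s^2/\sqrt n$.*

*(ii) If Condition 4 holds for all $s$, there is an $s_0$ such that $\Delta_n(s)\asymp s^2/\sqrt n$ for $s_0\le s\le n^{1/4}$. In this case $\Delta_n(s)\to1$ whenever $s/n^{1/4}\to\infty$ and $s\log s=o(\sqrt n)$.*

*(iii) If the $Y_i$ are i.i.d. Gaussian, $\Delta_n(s)\to0$ whenever $s\log s=o(\sqrt n)$.*

### 3.1. Consequences for conditional estimation

By maximal coupling, an enlarged probability space carries a vector $Z_s^*$ with the law of $Z_s$ such that $\Pr(\widehat Z_s\ne Z_s^*)=\Delta_n(s)$. Under the conditions of Theorem 1, the estimated sequence therefore equals a Markov chain with the true transition law, with probability tending to one.

Let $P_s(\cdot|x_s)$ be the transition distribution function of $Z_s$. Let $P_{sn}(\cdot|x_s;z)$ be its nearest neighbour estimator computed from a sequence $z\in\mathbb R^n$, with any radius, possibly chosen from $z$. For an interval $I$, put

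$$\mathcal E(z):=\sup_{x_s\in I}\sup_{y\in\mathbb R}|P_{sn}(y|x_s;z)-P_s(y|x_s)|.$$

The laws of $\mathcal E(\widehat Z_s)$ and $\mathcal E(Z_s)$ differ by at most $\Delta_n(s)$. When $\Delta_n(s)\to0$, every rate in probability and every limit law for the infeasible estimator thus holds for the feasible one. No lower bound on the radius is added, and nothing is assumed about projections on perturbed directions. For a given conditioning curve $x$, replacing $\langle x,\varphi_s\rangle$ by $\langle x,\widehat\varphi_s\rangle$ is a separate error. It is $O(|\widehat\varphi_s-\varphi_s|^\beta)$ if $P_s$ is uniformly $\beta$-Hölder in the conditioning variable.

**Remark 1.** The couplings for $s=1,\dots,S$ can be realised together. In the setting of Corollary 1, all of them succeed with probability $1-O(S^3/\sqrt n)$. The $Z_s^*$ need not be independent across $s$, but independence is not needed to bound a sum of componentwise errors.

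## 4. The distribution of the estimated loadings

Standardise by setting

$$X:=\xi_s,\qquad U:=\widehat Z_s/\sqrt{\lambda_s},\qquad \rho_k:=\lambda_k/\lambda_s,\qquad M:=\sum_k\rho_k\xi_k\xi_k^\top .$$

Then $M$ is independent of $X$, and $\Delta_n(s)$ is the distance between the laws of $U$ and $X$. Although $U$ is not an explicit function of $(X,M)$, it turns out that $X$ is an explicit function of $(U,M)$. For $u\in\mathbb R^n\setminus\{0\}$ define

$$\mu:=|u|^2,\quad \theta_k:=\frac{\rho_k\langle\xi_k,u\rangle}{\mu},\quad w:=\frac{Mu}{\mu}=\sum_k\theta_k\xi_k,\quad a:=\frac{\langle u,w\rangle}{\mu}=\sum_k\frac{\theta_k^2}{\rho_k}. \tag{4.1}$$

When $a\le1$ put $c:=(1-a)^{1/2}$, and when $a<1$ put $T(u):=(u-w)/c$. Let $\mathcal D(M)$ be the open set of $u\neq0$ such that $a<1$, $\mu$ is not an eigenvalue of $M$, and exactly $s-1$ eigenvalues of $M$ exceed $\mu$.

**Lemma 1.** *Suppose Condition 1 holds. If $U\ne0$, then at $u=U$ we have $c=\langle\widehat\varphi_s,\varphi_s\rangle$ and*

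$$U=cX+w,\qquad \langle X,U\rangle=\mu c. \tag{4.2}$$

*For $u\in\mathcal D(M)$, $U=u$ if and only if $X=T(u)$. If $X$ has density $p$, the conditional law of $U$ given $(\xi_k)_{k\ne s}$, restricted to $\mathcal D(M)$, has density*

$$q(u|M):=p(T(u))\,c^{-n-2}\,|\det(I-M/\mu)| . \tag{4.3}$$

We set $q(u|M):=0$ outside $\mathcal D(M)$. The algebra behind (4.2) is that of a rank one update of a symmetric matrix (Bunch et al., 1978). Exact laws of sample eigenvectors are classical for Gaussian samples (e.g. Sugiyama, 1966), whereas (4.3) needs neither Gaussianity nor independence over time.

## 5. Remarks on conditions and results

**Condition 1**

We require independence of the whole sequences, which gives the product form of the transition law used by Battey and Sancetta (2013). It does not make other projections Markov. A combination of two independent Gaussian autoregressions with coefficients $b_1\ne b_2$ has autocorrelation $tb_1^j+(1-t)b_2^j$ at lag $j$, with $0<t<1$. The value at lag two exceeds the square of the value at lag one, which is impossible for a Gaussian Markov chain.

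**Condition 2**

The condition allows heavy tails. It holds for stationary AR(1) loadings with Student innovations having more than two degrees of freedom, as in the simulations of Battey and Sancetta (2013, Section 6.2). Such chains mix geometrically (Mokkadem, 1988). The first two derivatives of the innovation density are bounded by multiples of that density, and the stationary density inherits this property by convolution.

Some regularity of the density is needed. Take two components, i.i.d. over time, with $s=1$, $\xi_{i,1}$ uniform on $[-\sqrt3,\sqrt3]$ and $\xi_{i,2}$ normal. Then $U=cX+\theta_2\xi_2$. The delta method for a $2\times2$ covariance matrix shows that $\sqrt n\theta_2$ has a nondegenerate normal limit, so $1-c=O_p(n^{-1})$. With probability tending to one there are $i,j$ with $X_i,X_j>\sqrt3-n^{-3/4}$, $\xi_{i,2}>1$ and $\xi_{j,2}<-1$. Hence $\Pr(\max_iU_i>\sqrt3)\to1$, and $\Delta_n(1)\to1$.

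**Conditions 3 and 4**

For a Markov chain, Condition 3 (ii) holds if the logarithms of the stationary and transition densities have uniformly bounded second and third derivatives. For example, let $\xi_{i,k}=b_k\xi_{i-1,k}+\varepsilon_{i,k}$ with $\sup_k|b_k|<1$. Let each innovation be the sum of a normal variable, with variance bounded below, and an independent uniformly bounded variable. The stationary law has the same form. Such laws have log densities with bounded second and third derivatives, and satisfy a uniform logarithmic Sobolev inequality (Bardet et al., 2018). The path is a linear image of $(\xi_{1,k},\varepsilon_{2,k},\dots,\varepsilon_{n,k})$ under a map of norm at most $(1-|b_k|)^{-1}$, so Condition 3 holds. Condition 4 holds, for instance, when the standardised loadings share one non-normal marginal law.

**Theorems 1 to 4**

The results concern one sequence at a time, and this is unavoidable. Distinct estimated sequences are exactly orthogonal in $\mathbb R^n$, so their joint law is singular to that of independent sequences with densities. The results also compare laws rather than realisations, so they do not imply pathwise statements such as that of Delaigle and Hall (2010).

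Informally, the estimated loadings are the true ones contaminated by noise of variance about $R_2/n$. After the rescaling by $c$, this leaves a normal marginal unchanged to first order but alters any other marginal. A sample of size $n$ detects the change once $R_2/n$ exceeds $n^{-1/2}$. By Lemma 2 below, $\widehat\varphi_s$ is consistent whenever $R_1=o(\sqrt n)$, so the transition in Corollary 1 occurs well before eigenfunction estimation fails. We obtain no information when $R_1$ is of order $\sqrt n$ or larger.

## 6. Proofs

We prove the theorems in the order stated, taking Lemma 1 as given, and then prove Lemma 1. Moment bounds are collected in Section 6.1.

### A fixed component

**Proof.** [Theorem 1] Put $L_n:=q(X|M)/p(X)$. By Lemma 1, the law of $U$ dominates the measure with density $\mathbb Eq(\cdot|M)$. Hence

$$\Delta_n(s)\le\mathbb E\left(1-\mathbb E[L_n|X]\right)_+ . \tag{6.1}$$

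We expand $L_n$ as in the theory of local asymptotic normality. In this proof only, the quantities (4.1) are evaluated at $u=X$.

Write $p=e^{-H}$ and $g:=\nabla H(X)$, where

$$H(x)=-\sum_{i=1}^{n-1}\log f_2(x_i,x_{i+1})+\sum_{i=2}^{n-1}\log f_1(x_i).$$

The Hessian is tridiagonal. For $1<i<n$, $g_i$ and the $i^{th}$ row of $\nabla^2H(X)$ are fixed functions of $(X_{i-1},X_i,X_{i+1})$, square integrable and integrable respectively. Integration by parts gives $\mathbb EXg^\top=I$ and $\mathbb Egg^\top=\mathbb E\nabla^2H(X)$. Define

$$A_k:=\frac{\langle\xi_k,X\rangle}{\sqrt n},\qquad B_k:=\frac{\langle\xi_k,g\rangle}{\sqrt n},\qquad N_{kl}:=\frac{\xi_k^\top\nabla^2H(X)\xi_l}{n}.$$

Under Condition 2 (i), each loading sequence has absolutely summable autocovariances. Therefore

$$\sup_{k,n}\mathbb E(A_k^2+B_k^2)<\infty,\qquad \mathbb EA_kB_k=1,\qquad \mathbb EB_k^2=\mathbb EN_{kk}. \tag{6.2}$$

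Finitely many independent strongly mixing sequences are jointly strongly mixing, with coefficients bounded by the sum of the individual ones. The ergodic theorem thus gives, in $L_1$ and for some constants $J_k$,

$$\mu/n\to1,\qquad \langle g,X\rangle/n\to1,\qquad \langle\xi_k,\xi_l\rangle/n\to\delta_{kl},\qquad N_{kl}\to J_k\delta_{kl}.$$

*The Jacobian.* Since $\sum_k\rho_k<\infty$, we have $na=(n/\mu)^2\sum_k\rho_kA_k^2=O_p(1)$. Split $M=M^{\le m}+M^{>m}$ according to whether $k\le m$. The nonzero eigenvalues of $M^{\le m}/\mu$ converge to the $\rho_k$, $k\le m$. Adding $M^{>m}/\mu$ increases the ordered eigenvalues by a total equal to its trace, and $\mathbb E\operatorname{tr}M^{>m}/n=\sum_{k>m}\rho_k$. So the eigenvalues of $M/\mu$ converge to $(\rho_k)_{k\ne s}$ in $\ell_1$, in probability. It follows that $\Pr(X\in\mathcal D(M))\to1$ and

$$\log\left(c^{-n-2}|\det(I-M/\mu)|\right)=\frac{na}2+\sum_k\log|1-\rho_k|+o_p(1). \tag{6.3}$$

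*The density.* Let $h:=T(X)-X=(c^{-1}-1)X-w/c$. By Cauchy-Schwarz, $w_i^2\le aM_{ii}$. Thus $h_i^2\le O_p(n^{-1})(1+M_{ii})$ uniformly in $i$. As $(M_{ii})$ is stationary and integrable, $\max_i|h_i|=o_p(1)$.

On $\{\max_i|h_i|\le\epsilon\}$, the remainder in the second order expansion of $H(X+h)$ is at most

$$O_p(n^{-1})\sum_i\omega_i(\epsilon)(1+M_{ii}).$$

Here $\omega_i(\epsilon)$ is the sum of the moduli of continuity, at $X$, of the Hessians of those terms of $H$ that involve $x_i$. It is independent of $M$, and $\sup_i\mathbb E\omega_i(\epsilon)\to0$ as $\epsilon\to0$ by Condition 2 (ii) and dominated convergence. The remainder is therefore $o_p(1)$.

The entries of $(c^{-1}-1)X$ are uniformly $o_p(n^{-1/2})$, so they contribute $o_p(1)$ to the quadratic term. Hence

$$H(X)-H(X+h)=-\frac{na}2+\sum_k\rho_kA_kB_k-\frac12w^\top\nabla^2H(X)w+o_p(1). \tag{6.4}$$

Now $w=(\sqrt n/\mu)\sum_k\rho_kA_k\xi_k$, and the part of $w_i$ with $k>m$ has square at most $aM^{>m}_{ii}$. Dropping that part changes the quadratic term by at most $na$ times a variable of mean $O((\sum_{k>m}\rho_k)^{1/2})$. The tail of the linear term is controlled by (6.2). Adding (6.3) and (6.4), we obtain, for every $\epsilon>0$,

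$$\lim_{m\to\infty}\limsup_{n\to\infty}\Pr\left(|\log L_n-\log L_{n,m}|>\epsilon\right)=0, \tag{6.5}$$

where

$$L_{n,m}:=\prod_{k\le m}|1-\rho_k|\exp\left\{\rho_kA_kB_k-\tfrac12\rho_k^2J_kA_k^2\right\}.$$

*Averaging over the other loadings.* Form $A_k',B_k'$ from the same $X$ and an independent copy of $(\xi_k)_{k\ne s}$. A centred stationary sequence with $\nu$ moments and $\sum_i\alpha(i)^{1-2/\nu}<\infty$ obeys the central limit theorem, with convergence of variances (Ibragimov, 1962). This applies to linear combinations of $(A_k,B_k,A_k',B_k')_{k\le m}$ once the $g_i$ are truncated and the boundary terms dropped. Truncation at level $t$ changes $B_k$ by a variable with second moment at most

$$\sup_i\mathbb E[g_i^2;|g_i|>t]\sum_j|\mathbb E\xi_{0,k}\xi_{j,k}|,$$

which tends to zero as $t\to\infty$, uniformly in $n$. The whole vector is therefore asymptotically normal. Distinct pairs are uncorrelated, so their limits are independent.

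By (6.2), the limit $(A_k^*,B_k^*)$ has covariance one and variances $v_k>0$ and $J_k$, both bounded in $k$. Given $A_k^*$, the variable $B_k^*$ is normal with mean $A_k^*/v_k$ and variance $J_k-1/v_k$. Consequently

$$\mathbb E\exp\left\{\rho_kA_k^*B_k^*-\tfrac12\rho_k^2J_kA_k^{*2}\right\}=\mathbb E\exp\left\{\frac{(2\rho_k-\rho_k^2)A_k^{*2}}{2v_k}\right\}=\frac1{|1-\rho_k|}.$$

So the limit $L_m^*$ of $L_{n,m}$ is a product of independent factors of mean one. Their expected logarithms, $\log|1-\rho_k|+\rho_k-\rho_k^2J_kv_k/2$, are summable. By Jensen's inequality, the product of their expected square roots is positive. This is the criterion of Kakutani (1948) for $L_m^*$ to converge in $L_1$, and the limit $L^*$ has mean one.

Fix $t>0$. The mean of $\mathbb E[L_{n,m}\wedge t|X]$ tends to $\mathbb E(L_m^*\wedge t)$. Its second moment, computed with the independent copy, tends to the square of this number. By (6.5), $\mathbb E[L_n\wedge t|X]\to\mathbb E(L^*\wedge t)$ in $L_1$. Then (6.1) gives $\limsup_n\Delta_n(s)\le1-\mathbb E(L^*\wedge t)$, and we let $t\to\infty$. □

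### Properties of the estimated loadings for general $s$

Until the proof of Corollary 1, Conditions 1 and 3 hold and constants depend only on $K$. We may assume $R_1\le\sqrt n$, as Theorems 2 and 4 are otherwise trivial. Put

$$R:=R_1+R_2,\qquad \pi_k:=\min\{\rho_k,1\},\qquad d_k:=(1-1/\rho_k)_+ .$$

For $k>s$ we have $d_k=0$, while for $k<s$ we have $|r_k|>1$ and $d_k=1/|r_k|$. Also

$$\frac1{\rho_k}=1+\frac1{r_k},\qquad \frac1{\pi_k}=\frac1{\rho_k}+d_k,\qquad \pi_k\le|r_k|,\qquad \sum_k\frac{r_k^2}{\pi_k}\le R\le2R_1^2. \tag{6.6}$$

Write $g_k:=\nabla H_k(\xi_k)$, $H:=H_s$, $p:=p_s$ and $g:=g_s$. The notation $\zeta\prec b$ means that $(\mathbb E|\zeta|^j)^{1/j}\le C(j,K)\,b$ for every $j\ge1$. Such bounds can be added and multiplied, by the inequalities of Minkowski and Hölder. We use those of Lemma 3 without further mention.

For $m>0$ and $k,l\ne s$ define

$$e_{kl}(m):=\frac{\langle\xi_k,\xi_l\rangle}m-\delta_{kl},\qquad V_{kl}(m):=|r_kr_l|^{1/2}e_{kl}(m),\qquad \beta_k(m):=|r_k|^{1/2}\frac{\langle\xi_k,X\rangle}m .$$

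Almost surely $V(m)$ is a trace class operator on $\ell_2$. Let $\Sigma:=\operatorname{diag}(\operatorname{sign}r_k)$ and $D:=\operatorname{diag}(|1-\rho_k|^{1/2})$. The operator $\widetilde M:=(\sqrt{\rho_k\rho_l}\langle\xi_k,\xi_l\rangle)_{k,l}$ has the same nonzero eigenvalues as $M$, and

$$I-\widetilde M/m=D(\Sigma-V(m))D. \tag{6.7}$$

Suppose $\|V(m)\|<1$. Then $\Sigma-V(m)$ is invertible with exactly $s-1$ negative eigenvalues. By the law of inertia, $m$ is not an eigenvalue of $M$, and exactly $s-1$ eigenvalues of $M$ exceed it. The Woodbury identity then gives

$$X^\top(mI-M)^{-1}X=|X|^2/m+\beta(m)^\top(\Sigma-V(m))^{-1}\beta(m). \tag{6.8}$$

Define

$$\tau:=\max\{|\mu/n-1|,\ a,\ \|V(\mu)\|_{HS}\},\qquad G:=\{\tau\le1/2\},$$

with $\tau:=\infty$ at $u=0$. By the above, $\tau<1$ implies $u\in\mathcal D(M)$. A bound $\zeta\prec b$ "on $G$" means $\zeta\mathbb 1_G\prec b$. The next lemma is a version of the relative perturbation expansions of Jirak and Wahl (2023), in the norms that we need.

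**Lemma 2.** *At $u=U$, $\Pr(\tau>1/4)\lesssim R_1^2/n$. On $G$, with $\sigma:=\sum_k\theta_k^2/\pi_k$,*

$$\mu-|X|^2\prec R_1,\qquad \mu-n\prec\sqrt n,\qquad \theta_k\prec\frac{|r_k|}{\sqrt n},\qquad \theta_k-\frac{r_k\langle\xi_k,X\rangle}n\prec\frac{|r_k|R_1}n,$$

$$1-c\le a\le\sigma\prec\frac Rn,\qquad |U-X|_4^2\prec\frac R{\sqrt n},\qquad |U-X|^2\prec R,$$

*and $\langle g_k,U\rangle\prec|r_k|\sqrt n$ for $k<s$.*

**Proof.** Taking the inner product of $U=cX+w$ with $\xi_k/\mu$ gives

$$\frac{\theta_k}{r_k}=\frac{c\langle\xi_k,X\rangle}{\mu}+\sum_le_{kl}(\mu)\theta_l . \tag{6.9}$$

With $\vartheta_k:=\theta_k|r_k|^{-1/2}$, this reads $(\Sigma-V(\mu))\vartheta=c\beta(\mu)$. Hence $|\vartheta|\le2c|\beta(\mu)|$ whenever $\|V(\mu)\|\le1/2$.

Let $\epsilon:=1/(100R_1)$. We have $\mathbb E\|V(n)\|_{HS}^2\lesssim R_1^2/n$ and $\mathbb E|\beta(n)|^2\lesssim R_1/n$. So, outside an event of probability $O(R_1^2/n)$,

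$$\|V(n)\|_{HS}\le1/100,\qquad \big||X|^2/n-1\big|\le\epsilon/4,\qquad |\beta(n)|^2\le\epsilon/16 .$$

Assume these bounds. Since $V(m)=(n/m)V(n)+(n/m-1)\operatorname{diag}(|r_k|)$, we have $\|V(m)\|_{HS}\le0.03$ for $|m/n-1|\le\epsilon$. On this interval, the last term in (6.8) is at most $\epsilon/8$ in absolute value. Thus (6.8) exceeds one at the left endpoint, is below one at the right endpoint, and equals one at some $m$ between them.

This $m$ is an eigenvalue of $M+XX^\top$, with eigenvector $(mI-M)^{-1}X$. By interlacing it is the $s^{th}$, which equals $\mu$ (see the proof of Lemma 1). Finally,

$$a=\sum_k|1+r_k|\vartheta_k^2\le4R_1|\beta(\mu)|^2<1/4,$$

so $\tau\le1/4$. This proves the first claim.

Now work on $G$, where $|\beta(\mu)|^2\prec R_1/n$. By (4.2), $\mu c=c|X|^2+\mu\langle\beta(\mu),\vartheta\rangle$. Hence $\mu-|X|^2\prec R_1$, $\mu-n\prec\sqrt n$ and $e_{kl}(\mu)\prec n^{-1/2}$. It follows that

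$$\Big|\sum_le_{kl}(\mu)\theta_l\Big|\le\Big(\sum_l|r_l|e_{kl}(\mu)^2\Big)^{1/2}|\vartheta|\prec R_1/n .$$

Then (6.9) gives $\theta_k\prec|r_k|/\sqrt n$, and (6.6) gives the bound on $\sigma$. In turn $cn/\mu-1\prec R_1/\sqrt n$, and (6.9) gives the expansion of $\theta_k$.

By Lemma 3 (iii), $|w|_4^2\prec R/\sqrt n$. Also $(1-c)^2|X|_4^2\le a|X|_4^2\prec R/\sqrt n$. This bounds $|U-X|_4^2$, and $|U-X|^2\le\sqrt n|U-X|_4^2$. For $k<s$,

$$\langle g_k,U\rangle=c\langle g_k,X\rangle+\theta_k\langle g_k,\xi_k\rangle+\sum_{l\ne k}\theta_l\langle g_k,\xi_l\rangle\prec\sqrt n+|r_k|\sqrt n+R_1,$$

which completes the proof. □

### The upper bound

**Proof.** [Theorem 2] We show that a truncated likelihood ratio of $U$ to $X$ has a small gradient, and then apply the Poincaré inequality. Differentiating (4.3) directly would produce factors $\rho_k$, which can be arbitrarily large for $k<s$. We remove them by a change of variables.

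*Change of variables.* For $u\ne0$, define $\eta=(\eta_k)_{k\ne s}$ by $\xi_k=\eta_k-d_k\langle u,\eta_k\rangle u/\mu$. For $k<s$ this linear map of $\eta_k$ has determinant $1/\rho_k$, and for $k>s$ it is the identity. In the new variables,

$$\theta_k=\pi_k\langle u,\eta_k\rangle/\mu,\qquad \xi_k=\eta_k-d_k\theta_ku. \tag{6.10}$$

Let $P$ be the law of $(U,\eta)$. Let $P_0$ be the product law under which $u$ has density $p$ and $\eta_k$ has density $p_k$. By Lemma 1 and (6.7), on $\{\tau<1\}$ the density of $P$ with respect to $P_0$ is

$$\mathcal L=\kappa\,c^{-n-2}\,|\det(I-\Sigma V)|\exp\Big\{H(u)-H(x)+\sum_{k<s}\big(H_k(\eta_k)-H_k(\xi_k)\big)\Big\}.$$

Here $x:=T(u)$, $V:=V(\mu)$ and $\kappa:=\prod_k|1-\rho_k|\pi_k/\rho_k\in(0,1]$. Under $P$, $x=X$ and the $\xi_k$ are the true standardised loadings. All bounds with $\prec$ below are under $P$ and on $G$.

*Size of $\mathcal L$.* By Condition 3 (ii),

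$$H(u)-H(x)\le(c-1)\langle g,x\rangle+\sum_k\theta_k\langle g,\xi_k\rangle+\tfrac K2|u-x|^2,$$

$$H_k(\eta_k)-H_k(\xi_k)\le d_k\theta_k\langle g_k,u\rangle+\tfrac K2d_k^2\theta_k^2\mu\qquad(k<s).$$

By Lemma 2, the right sides are $\prec R$ and $\prec|r_k|$ respectively. Also $-(n+2)\log c\le(n+2)a\prec R$. Let $\Xi$ be the operator with columns $|r_k|^{1/2}\xi_k/\sqrt\mu$, so that $V=\Xi^*\Xi-\operatorname{diag}(|r_k|)$. Then

$$\log|\det(I-\Sigma V)|\le\|V\|_1\le\|\Xi\|_{HS}^2+R_1\prec R_1.$$

Hence $(\log\mathcal L)_+\prec R$.

*Decoupling.* Let $v=v(u)$ be any measurable field of unit vectors, and put

$$W_k:=|\langle v,\eta_k\rangle|+|\langle\nabla^2H(u)v,\eta_k\rangle|+|\langle v,\nabla H_k(\eta_k)\rangle| .$$

Under $P_0$ and given $u$, the $W_k$ are independent. By Lemma 3 (i), $\exp(W_k^2/C)$ has conditional mean at most two for a suitable $C$. Put $\Phi:=\sum_k\pi_k(W_k^2/C-\log2)$. Since $\pi_k\le1$, Jensen's inequality gives $\int e^\Phi dP_0\le1$. Therefore, for $t>0$,

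$$P(G,\ \Phi>\log\mathcal L+t)=\int_{G\cap\{\mathcal L<e^{\Phi-t}\}}\mathcal L\,dP_0\le e^{-t}.$$

Together with $(\log\mathcal L)_+\prec R$ and $\sum_k\pi_k\le R_1$, this yields

$$\sum_k\pi_kW_k^2\prec R, \tag{6.11}$$

uniformly over the field $v$.

Call a quantity *admissible* if, on $G$, its absolute value is at most $\zeta_0+\sum_k\zeta_kW_k$, where $\zeta_0\prec R/\sqrt n$ and $\zeta_k\prec|r_k|/\sqrt n$. An admissible quantity is $\prec R/\sqrt n$, because (6.6) and (6.11) give

$$\sum_k|\zeta_k|W_k\le\Big(\sum_k\frac{\zeta_k^2}{\pi_k}\Big)^{1/2}\Big(\sum_k\pi_kW_k^2\Big)^{1/2}\prec\frac R{\sqrt n}.$$

*The gradient.* A dot denotes the derivative in $u$ in the direction $v$, with $\eta$ fixed. From (4.1) and (6.10),

$$\dot\theta_k=\frac{\pi_k\langle v,\eta_k\rangle-2\theta_k\langle u,v\rangle}\mu,\qquad \dot\xi_k=-d_k(\dot\theta_ku+\theta_kv),\qquad \dot a=-2c\dot c=2\sum_k\frac{\theta_k\dot\theta_k}{\rho_k}.$$

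Differentiating $cx=u-\sum_k\theta_k\xi_k$ and collecting terms, the derivative of $\log\mathcal L$ is $\mathrm I+\mathrm{II}+\mathrm{III}+\mathrm{IV}$, where

$$\mathrm I:=\langle\nabla H(u)-g/c,\,v\rangle,\qquad \mathrm{II}:=\sum_k\Gamma_k\dot\theta_k,$$

$$\mathrm{III}:=\sum_{k<s}d_k\theta_k\langle g_k-\theta_kg/c,\,v\rangle,\qquad \mathrm{IV}:=-\operatorname{tr}\left[(I-\Sigma V)^{-1}\Sigma\dot V\right],$$

and

$$\Gamma_k:=\frac{(n+2-\langle g,x\rangle)\theta_k}{c^2\rho_k}+\frac{\langle g,\xi_k\rangle}c+d_k\langle g_k-\theta_kg/c,\,u\rangle .$$

We use Lemma 2 to show that each term is admissible.

*Control over I.* Expand $g=\nabla H(x)$ about $u$ by Condition 3 (ii), and note that

$$u-x=(c-1)x-\Big(\sum_kd_k\theta_k^2\Big)u+\sum_k\theta_k\eta_k .$$

Since $\sum_kd_k\theta_k^2\le\sigma$,

$$|\mathrm I|\lesssim\sum_k|\theta_k|W_k+\sigma(|g|+|x|+|u|)+|u-x|_4^2,$$

which is admissible.

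*Control over II.* Each of the three terms of $\Gamma_k$ is $\prec\sqrt n|r_k|/\pi_k$. For the first we use $\pi_k\le\rho_k$, for the second $\pi_k\le|r_k|$, and for the third the last bound in Lemma 2. Now

$$|\mathrm{II}|\lesssim\sum_k\frac{\pi_k|\Gamma_k|}nW_k+\frac1{\sqrt n}\sum_k|\Gamma_k\theta_k|,$$

and $\sum_k|\Gamma_k\theta_k|\prec R$ by (6.6). So II is admissible. The same argument, with $2\theta_k/\rho_k$ in place of $\Gamma_k$, shows that $\dot a$ is admissible.

*Control over III.* We have $|g_k-\nabla H_k(\eta_k)|\le K|\theta_k||u|$. Hence $|\mathrm{III}|\lesssim\sum_k|\theta_k|W_k+\sigma(|u|+|g|)$, which is admissible.

*Control over IV.* By (6.10), $|\xi_k|\le|\eta_k|$ and $|\dot\xi_k|\le4|\eta_k|/\sqrt\mu$. Also $|\eta_k|\le|\xi_k|+d_k|\theta_k||u|\prec\sqrt n$. Therefore

$$\tfrac12|\mathrm{IV}|\le\|\dot V\|_1\le2\|\Xi\|_{HS}\|\dot\Xi\|_{HS}\le10\mu^{-3/2}\sum_k|r_k||\eta_k|^2\prec R_1/\sqrt n .$$

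*Conclusion.* Let $\chi:=\min\{1,(2-4\tau)_+\}$, which equals one on $\{\tau\le1/4\}$ and vanishes outside $G$. Wherever it is differentiable,

$$|\dot\chi|\le4\left(|\dot\mu|/n+|\dot a|+\|\dot V\|_1\right),$$

so $\dot\chi$ is admissible. Put $\Psi:=(\chi\nabla_u\log\mathcal L+2\nabla_u\chi)\mathbb 1_G$. We have shown that, for every unit field $v$,

$$\int\langle v(u),\Psi\rangle^2\,dP\lesssim R^2/n. \tag{6.12}$$

Define $\ell(u):=\int\chi^2\mathcal L\,P_0(d\eta)$. The law of $U$ dominates the measure with density $\ell p$, and $1-\int\ell p\lesssim R_1^2/n$ by Lemma 2.

For almost every $\eta$, the function $u\mapsto\chi^2\mathcal L$ is Lipschitz with compact support. Applying (6.12) to the coordinate vectors shows that its gradient is $P_0$-integrable. By Fubini's theorem, $\ell$ has weak gradient $\nabla\ell=\int\chi\Psi\mathcal L\,P_0(d\eta)$. Choose $v(u)$ in the direction of $\nabla\ell(u)$. By Cauchy-Schwarz,

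$$|\nabla\ell(u)|^2\le\ell(u)\int\langle v(u),\Psi\rangle^2\mathcal L\,P_0(d\eta).$$

Apply the Poincaré inequality to $\sqrt{\ell+\epsilon}$, use (6.12), and let $\epsilon\to0$. This gives

$$\int\ell p-\Big(\int\sqrt\ell\,p\Big)^2\lesssim R^2/n.$$

The Hellinger affinity between the laws of $U$ and $X$ is at least $\int\sqrt\ell\,p$. Hence

$$\Delta_n(s)^2\le1-\Big(\int\sqrt\ell\,p\Big)^2\lesssim R^2/n .\qquad\square$$

### The lower bound and the Gaussian case

**Proof.** [Theorem 3] By Stein's characterisation, a variable $\xi$ is standard normal if $\mathbb E[F''(\xi)-\xi F'(\xi)]=0$ whenever $F'$ is smooth and compactly supported. The laws with unit second moment that satisfy Condition 4 have a weakly compact closure which excludes the standard normal. A finite covering and a rescaling therefore give an $F$, with its first three derivatives bounded in terms of $K$, such that

$$\mathbb E[F''(X_1)-X_1F'(X_1)]=2.$$

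Put $\delta:=R_1/\sqrt n\le1$, $\Lambda:=R_2/\sqrt n$ and

$$N(u):=\frac1{\sqrt n}\sum_i\big(F(u_i)-\mathbb EF(X_1)\big),\qquad Q:=\sum_k\frac{r_k^2}{R_2}\frac{\langle\xi_k,X\rangle^2}n .$$

By the Poincaré inequality, $\mathbb EN(X)^2\lesssim1$. We claim that

$$N(U)=N(X)+\Lambda Q+\varepsilon,\qquad \mathbb E|\varepsilon|\mathbb 1_G\lesssim\delta(1+\Lambda). \tag{6.13}$$

Write $\approx$ for equality up to a term whose $L_1$ norm on $G$ is $O(R_1+\delta R)$, and recall that $R/n\le2\delta^2$. Let $h:=U-X=(c-1)X+w$. By Lemma 2, $\sum_i|h_i|^3\le|h||h|_4^2\prec\delta R$. Since $|h-w|\prec R/\sqrt n$, also $\sum_i|h_i^2-w_i^2|\prec\delta R$. Taylor's theorem gives

$$\sum_i\big(F(U_i)-F(X_i)\big)\approx\sum_iF'(X_i)w_i+(c-1)\sum_iX_iF'(X_i)+\frac12\sum_iF''(X_i)w_i^2 .$$

The first sum on the right equals $\sum_k\theta_k\sum_iF'(X_i)\xi_{i,k}$, which is $\prec R_1$. By the Poincaré inequality, $\sum_iX_iF'(X_i)$ and $\sum_iF''(X_i)\xi_{i,k}\xi_{i,l}$ have variances $O(n)$. Their means are $n\mathbb EX_1F'(X_1)$ and $n\delta_{kl}\mathbb EF''(X_1)$. Replacing them by their means costs $O(R/\sqrt n)$ and $O(R_1^2/\sqrt n)$ in $L_1$ respectively. Moreover $c-1=-a/2+O(a^2)$, and

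$$na-n\sum_k\theta_k^2=n\sum_k\theta_k^2/r_k\prec R_1 .$$

By the choice of $F$, and then the expansion of $\theta_k$ in Lemma 2,

$$\sum_i\big(F(U_i)-F(X_i)\big)\approx n\sum_k\theta_k^2\approx R_2Q .$$

This proves (6.13).

If $Q\le t$, the indices with $\langle\xi_k,X\rangle^2/n\le2t$ carry at least half of the weights $r_k^2/R_2$. Condition on $X$, and use Markov's inequality and the density bound in Lemma 3 (i). As $\Pr(|X|^2<n/2)\lesssim1/n$,

$$\Pr(Q\le t)\lesssim\sqrt t+1/n. \tag{6.14}$$

For (i), choose constants $t,b>0$ such that $\Pr(Q>t,\,|N(X)|\le b)\ge1/2-C/n$. The variable $\tanh(N(X)+\Lambda Q)-\tanh N(X)$ is nonnegative, and on this event it is at least a constant multiple of $\min\{1,\Lambda\}$. Since $\tanh$ is bounded by one and 1-Lipschitz,

$$2\Delta_n(s)\ge\mathbb E\tanh N(U)-\mathbb E\tanh N(X)\ge c_1\min\{1,\Lambda\}-C/n-\mathbb E|\varepsilon|\mathbb 1_G-2\Pr(G^c)$$

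for some $c_1>0$. Part (i) follows from (6.13) and Lemma 2.

For (ii), suppose $\delta\to0$ and $\Lambda\to\infty$, and fix $t>0$. Then $\Pr(N(X)>t\Lambda/2)\to0$. By (6.13) and (6.14), $\limsup\Pr(N(U)\le t\Lambda/2)\lesssim\sqrt t$. Letting $t\to0$ gives $\Delta_n(s)\to1$.

If $\Lambda\not\to0$, pass to a subsequence on which $\Lambda$ has a limit in $(0,\infty]$. The last argument or part (i) shows that $\Delta_n(s)\not\to0$. The converse is Theorem 2. □

**Proof.** [Theorem 4] Conditions 1 and 3 hold with an absolute $K$. Applying one orthogonal matrix to all the $\xi_k$, including $\xi_s$, preserves their joint law and $C_n$, and applies the same matrix to $U$. So $U$ and $X$ are spherically symmetric, and $\Delta_n(s)$ is the distance between the laws of $\mu=|U|^2$ and $t:=|X|^2$.

Condition on $(\xi_k)_{k\ne s}$ and $e:=X/|X|$. Then $t$ has the $\chi_n^2$ density $f$, and $\mu=\mu(t)$ is the $s^{th}$ eigenvalue of $M+tee^\top$. This is a nondecreasing Lipschitz function of $t$. On $G$ the eigenvalue is simple, and by (4.2),

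$$\mu'(t)=\langle e,U\rangle^2/\mu=\mu c^2/t>0.$$

A change of variables gives

$$1-\Delta_n(s)\ge\mathbb E\left[\mathbb 1_G\min\{1,f(\mu)\mu'(t)/f(t)\}\right].$$

With $y:=1-t/\mu$, on $G$ we have

$$\log\frac{f(\mu)\mu'(t)}{f(t)}=-\frac n2\log(1-y)-\frac{\mu y}2+\log(1-a)\ge\frac{(n-\mu)y}2-2a .$$

By Lemma 2, $y\prec R_1/n$, $n-\mu\prec\sqrt n$, $a\prec R_1^2/n$ and $\Pr(G^c)\lesssim R_1^2/n$. The result follows from $\min\{1,e^z\}\ge1-|z|$. □

**Proof.** [Corollary 1] Here $|r_k|=|(k/s)^\gamma-1|^{-1}$. This is of order $s/|k-s|$ for $k\le2s$, and of order $(s/k)^\gamma$ for $k>2s$. Hence $R_1\lesssim s\log(2s)$ and $R_2\asymp s^2$. Apply Theorems 2, 3 and 4, noting that $R_1/R_2\to0$ as $s\to\infty$. □

### The exact density

**Proof.** [Lemma 1] Define $\mathbf Y:\mathcal H\to\mathbb R^n$ by $\mathbf Y\psi:=(\langle Y_i,\psi\rangle/\sqrt{\lambda_s})_i$. Then

$$\mathbf Y^*\mathbf Y=nC_n/\lambda_s,\qquad \mathbf Y\mathbf Y^*=M+XX^\top,\qquad U=\mathbf Y\widehat\varphi_s,\qquad X=\mathbf Y\varphi_s.$$

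If $U\ne0$, it is therefore an eigenvector of $M+XX^\top$ for the $s^{th}$ eigenvalue, which equals $\mu=|U|^2$. Also $\langle X,U\rangle=\mu\langle\widehat\varphi_s,\varphi_s\rangle\ge0$. The eigenvalue equation reads $\langle X,U\rangle X=\mu(U-w)$. Its inner product with $U$ gives $\langle X,U\rangle^2=\mu^2(1-a)$. This proves (4.2), and shows that $U=u\in\mathcal D(M)$ implies $X=T(u)$.

Conversely, let $u\in\mathcal D(M)$ and $X=T(u)$. Then $\langle X,u\rangle=\mu c>0$ and $(M+XX^\top)u=\mu u$. Since $\mu$ is not an eigenvalue of $M$ and exactly $s-1$ eigenvalues of $M$ exceed it, interlacing shows that $\mu$ is the $s^{th}$ eigenvalue of $M+XX^\top$ and is simple. The norm and sign conventions force $U=u$.

Thus $T$ is injective on $\mathcal D(M)$, and it remains to find its Jacobian. Put

$$A:=\mu I-M,\qquad y:=Au,\qquad t:=\langle u,y\rangle=\mu^2c^2,\qquad b:=u^\top A^{-1}u.$$

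Then $T(u)=y/\sqrt t$, and its derivative is

$$t^{-1/2}\left[A+2uu^\top-y(y+\mu u)^\top/t\right].$$

Using $A^{-1}y=u$ in the determinant formula for a rank two update, the Jacobian is

$$t^{-n/2}\det A\;\det\begin{pmatrix}1+2b&2\mu\\-\mu(1+b)/t&-\mu^2/t\end{pmatrix}=\mu^2t^{-n/2-1}\det A=c^{-n-2}\det(I-M/\mu).$$

It does not vanish on $\mathcal D(M)$. Since $X$ is independent of $(\xi_k)_{k\ne s}$, (4.3) follows by a change of variables. □

### 6.1. Supplementary lemma

We use three standard consequences of Condition 3 (i) (Bakry et al., 2014, Chapter 5). The inequality holds with the same constant for finite products of the $p_k$. It implies the Poincaré inequality $\operatorname{Var}F\le K\mathbb E|\nabla F|^2$. It also implies that $\mathbb E\exp\{(F-\mathbb EF)^2/C\}\le2$ for every 1-Lipschitz $F$, with $C$ depending only on $K$.

**Lemma 3.** *Suppose Conditions 1 and 3 hold. In (i) and (ii), the indices may equal $s$.*

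*(i) For a fixed unit vector $e$, both $\zeta=\langle e,\xi_k\rangle$ and $\zeta=\langle e,g_k\rangle$ satisfy $\mathbb E\exp(\zeta^2/C)\le2$. The first has a density bounded by $C$.*

*(ii) Each of $|\xi_k|$, $|g_k|$, $|\xi_k|_4^2$ and $|\xi_k|^2-n$ is $\prec\sqrt n$. For $k\ne l$, so are $\langle\xi_k,\xi_l\rangle$ and $\langle g_k,\xi_l\rangle$.*

*(iii) If $R_1\le\sqrt n$, then*

$$\sup\Big\{\Big|\sum_k\sqrt{\pi_k}\,t_k\xi_k\Big|_4:\ \sum_kt_k^2\le1\Big\}\prec n^{1/4}.$$

**Proof.** (i) Both variables are $K$-Lipschitz functions of $\xi_k$. Both are centred, the second by integration by parts. The density of $\langle e,\xi_k\rangle$ is bounded by its total variation, which is at most $\int|\langle e,\nabla p_k\rangle|=\mathbb E|\langle e,g_k\rangle|$.

(ii) The first three bounds follow by applying (i) to the coordinates. The norm is 1-Lipschitz and $\mathbb E|\xi_k|^2=n$, so $|\xi_k|-\sqrt n\prec1$, which gives the fourth. For the inner products, condition on $\xi_l$ and apply (i).

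(iii) By monotone convergence, we may take finitely many $k$. The quantity is the supremum of $\sum_{i,k}y_iz_k\xi_{i,k}$ over $y$ in the unit ball of $\ell_{4/3}^n$ and $z$ in the ellipsoid with semi-axes $\sqrt{\pi_k}$. Every linear form in the array $(\xi_{i,k})$ is sub-Gaussian, with constant proportional to the Euclidean norm of its coefficients.

Talagrand's comparison theorem then bounds the expected supremum by a constant times its value for a standard Gaussian array. Chevet's inequality bounds the latter by the Gaussian width of each index set times the Euclidean radius of the other, summed over the two sets (Vershynin, 2018, Sections 8.6 and 8.7). Both radii are at most one. The widths are at most $(3n)^{1/4}$ and $(\sum_k\pi_k)^{1/2}\le R_1^{1/2}\le n^{1/4}$. The supremum is a 1-Lipschitz function of the array, so the bound extends to all moments. □

## References

[1] Bakry, D., Gentil, I. and Ledoux, M. (2014) *Analysis and Geometry of Markov Diffusion Operators*. Springer, Cham.

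[2] Bardet, J.-B., Gozlan, N., Malrieu, F. and Zitt, P.-A. (2018) Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence. *Bernoulli*, 24, 333–353.

[3] Battey, H. and Sancetta, A. (2013) Conditional estimation for dependent functional data. *J. Multivariate Anal.*, 120, 1–17.

[4] Bunch, J. R., Nielsen, C. P. and Sorensen, D. C. (1978) Rank-one modification of the symmetric eigenproblem. *Numer. Math.*, 31, 31–48.

[5] Delaigle, A. and Hall, P. (2010) Defining probability density for a distribution of random functions. *Ann. Statist.*, 38, 1171–1193.

[6] Hall, P. and Hosseini-Nasab, M. (2006) On properties of functional principal components analysis. *J. R. Statist. Soc. B*, 68, 109–126.

[7] Hörmann, S. and Kokoszka, P. (2010) Weakly dependent functional data. *Ann. Statist.*, 38, 1845–1884.

[8] Ibragimov, I. A. (1962) Some limit theorems for stationary processes. *Theory Probab. Appl.*, 7, 349–382.

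[9] Jirak, M. and Wahl, M. (2023) Relative perturbation bounds with applications to empirical covariance operators. *Adv. Math.*, 412, 108808. arXiv:1802.02869.

[10] Kakutani, S. (1948) On equivalence of infinite product measures. *Ann. of Math.*, 49, 214–224.

[11] Mokkadem, A. (1988) Mixing properties of ARMA processes. *Stochastic Process. Appl.*, 29, 309–315.

[12] Müller, H.-G. and Yao, F. (2008) Functional additive models. *J. Amer. Statist. Assoc.*, 103, 1534–1544.

[13] Sugiyama, T. (1966) On the distribution of the largest latent root and the corresponding latent vector for principal component analysis. *Ann. Math. Statist.*, 37, 995–1001.

[14] Vershynin, R. (2018) *High-Dimensional Probability*. Cambridge University Press, Cambridge.
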